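# When Does Extreme Point Pursuit Trace the Optimum? Spheres, Mirrors and Ultrametrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme point pursuit handles a constant modulus (CM) problem by slowly increasing a negative square penalty over the convex hull of the CM set. The hope is that a local solver will follow the globally optimal solution all the way. This paper asks for which CM sets, and which Hessians of a quadratic objective, this holds for a generic linear term. Every Hessian works if and only if the CM set is a sphere. For binary vectors and selection vectors, the Hessians that work are exactly those with an ultrametric structure. We also classify them for permutation and assignment matrices and, among Hermitian Hessians, for discrete-phase and continuous-phase vectors. In the positive cases, the plain projected gradient method finds the global optimum under an explicit bound on the penalty increments. In the negative cases for the discrete sets, an open set of linear terms admits a failing run, however small the increments are.

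**Keywords:** constant modulus optimization, homotopy optimization, hidden convexity, ultrametric, MIMO detection, graph matching

## 1 Introduction

Binary vectors, phase vectors, semi-orthogonal matrices and assignment matrices each form a set whose points have a common norm. Liu, Liu, Ma, Shao and So [1, 2] treat all such constant modulus (CM) constraints by one formulation, called extreme point pursuit (EXPP). It relaxes the set to its convex hull and subtracts $\lambda\|x\|^2$ from the objective. For a smooth objective the formulation is exact when $\lambda$ is large, but a local solver then performs poorly. Algorithm 1 of [1] therefore starts from a convex problem and raises $\lambda$ in small increments. The same strategy is used in MIMO detection [3] and graph matching [4].

The strategy rests on the premise that the optimal solution moves continuously with $\lambda$. It is pointed out in [1] that no guarantee is available. Exact penalization results describe only the end of the path. The duality interpretation in [3] needs every stage to be solved globally, and guarantees for graduated optimization, such as [5], assume that the path is well behaved. To our knowledge, no earlier work has asked for which CM problems the premise is true.

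We study this question for quadratic objectives. The Hessian is fixed and the linear term is free, as in MIMO detection, where one channel serves many received vectors. The findings are as follows.

1. When the premise holds, any descent method that returns stationary points solves every stage globally (Theorem 1).
2. If the lowest eigenvalue of the Hessian is simple, the premise forces a mirror symmetry of the CM set (Theorem 2). It holds for all Hessians only on spheres (Theorem 3).
3. For the discrete CM sets of [1] and for complex unit-modulus vectors, we give necessary and sufficient conditions that can be read off the Hessian (Theorem 4).

Several ingredients come from earlier work. The positive result for spheres is the hidden convexity of the trust-region subproblem [6]. The one for two complex variables uses the tightness of a small complex semidefinite relaxation [7]. Ultrametric coefficients are known to describe quadratic M-convex functions, which greedy methods minimize [8, 9], and equicorrelated multiuser detection is known to be tractable [10]. We therefore claim no new polynomial-time class. What is new is that a general-purpose homotopy, which knows nothing of this structure, traces exactly these problems. The exchange step in Section 4.2 is that of pipage rounding [11], and Lemma 1 is in the spirit of tilt stability [12].

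Section 2 states the problem. Section 3 treats general CM sets, Section 4 treats specific ones, and Section 5 concludes.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. Complex spaces are regarded as real ones. The symbols $e_i$ and $\mathbf 1$ denote a unit vector and the all-one vector. For an index set $B$, we write $y(B)=\sum_{i\in B}y_i$. The *coupling graph* of a matrix $Q=(q_{ij})$ joins $i\ne j$ when $q_{ij}\neq0$.

## 2 Problem Statement

### 2.1 The Problem

Let $\mathcal V\subset\mathbb R^n$ be a closed set with at least two points, on which $\|x\|^2=C$. Let $\mathcal K=\operatorname{conv}(\mathcal V)$. The CM problem and its EXPP formulation are

$$\min_{x\in\mathcal V} f(x)=x^\top Qx+c^\top x,\qquad\quad \min_{x\in\mathcal K}F_\lambda(x)=f(x)+\lambda\,(C-\|x\|^2).$$

We call the symmetric matrix $Q$ the Hessian. Let $\mathcal L$ be the span of the differences of points of $\mathcal V$. Define

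$$R(u)=\frac{u^\top Qu}{\|u\|^2},\qquad \mu_-=\min_{0\ne u\in\mathcal L}R(u),\qquad \mu_+=\max_{0\neq u\in\mathcal L}R(u).$$

On $\mathcal K$, the function $F_\lambda$ is convex for $\lambda\le\mu_-$ and strictly concave for $\lambda>\mu_+$. In the latter range its local minimizers lie in $\mathcal V$, and its global minimizers solve the CM problem. A "minimizer" is a global one unless we say otherwise.

A *schedule* is a sequence $\lambda_0<\dots<\lambda_N$ with $\lambda_0\le\mu_-$ and $\mu_+<\lambda_N\le\mu_++1$. Its *mesh* is its largest increment. A *run* is a sequence $x^0,\dots,x^N\in\mathcal K$ such that

$$\nabla F_{\lambda_k}(x^k)^\top(x-x^k)\ge0\quad\forall x\in\mathcal K,\qquad\quad F_{\lambda_k}(x^k)\le F_{\lambda_k}(x^{k-1})\quad(k\ge1).$$

This is Algorithm 1 of [1] with any descent solver that returns stationary points. For instance, $x^k$ can be a limit point of the projected gradient method, started at $x^{k-1}$ with the usual step size.

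### 2.2 The Properties to Be Studied

Let $\mathcal T$ be the set of $c$ that have a *tie*, meaning that $F_\lambda$ has more than one minimizer for some $\lambda\in\mathbb R$. For $c\notin\mathcal T$, the minimizer is a continuous function of $\lambda$.

**Definition 1.** The Hessian $Q$ is *traceable* on $\mathcal V$ if $\mathcal T$ is nowhere dense.

**Definition 2.** The Hessian $Q$ is *misleading* on $\mathcal V$ if there are $\eta>0$ and a non-empty open set of $c$ with the following property. Every schedule of mesh at most $\eta$ has a run that consists of local minimizers and ends at a non-optimal point of $\mathcal V$.

### 2.3 Remarks

For a fixed $\lambda$, almost every $c$ gives a unique minimizer. Traceability asks for more, because the exceptional $c$ can sweep out an open set as $\lambda$ varies.

Three elementary facts will be used.

- **(F1)** If $b\in\mathcal V$ is the unique minimizer of $F_\lambda$ on a subset of $\mathcal K$, it remains so for all larger $\lambda$. Indeed, the penalty is non-negative and vanishes at $b$.
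- **(F2)** As $\tau\downarrow0$, the minimizers of $F_{\lambda-\tau}$ approach the minimizers of $F_\lambda$ of least norm. Those of $F_{\lambda+\tau}$ approach the ones of greatest norm.
- **(F3)** Suppose that, over a compact interval of $\lambda$, all minimizers lie in two disjoint closed sets, and each set contains one for some $\lambda$. Then $c\in\mathcal T$. Indeed, the two corresponding sets of $\lambda$ are closed and cover the interval, so they meet.

We call $\mathcal V$ a *sphere* if it contains every point of norm $\sqrt C$ in its affine hull. This includes two-point sets. Moving the origin to the nearest point of the affine hull keeps the modulus constant and leaves the penalty unchanged. Hence we may assume $\mathcal L=\mathbb R^n$ when convenient.

## 3 Tracing on General CM Sets

We begin with an example. The second subsection turns traceability into a guarantee, and the third gives a certificate of failure. The fourth identifies the CM sets on which every Hessian is traceable.

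### 3.1 Example: Two-User MIMO Detection

For $\mathcal V=\{-1,1\}^n$, the substitution $x=2y-\mathbf 1$ gives, up to a factor of four, a constant and a change of $c$,

$$F_\lambda(y)=y^\top Qy+c^\top y+\lambda\sum_i y_i(1-y_i),\qquad y\in[0,1]^n. \tag{1}$$

Take $q_{11}=2$ and $q_{12}=q_{22}=1$, so that $\mu_-\approx0.38$. Choose $c$ so that

$$F_\lambda(y)=(\lambda-2)y_1(1-y_1)+(\lambda-1)y_2(1-y_2)+2y_1y_2-0.1y_1-0.2y_2 .$$

For $0.3\le\lambda\le1.9$, the point $\big(\frac12+\frac{0.05}{2-\lambda},\,0\big)$ minimizes $F_\lambda$ on its edge, and $\partial F_\lambda/\partial y_2>0$ there. These points form a continuous branch of strict local minimizers that leads from the convex range to $(1,0)$. The optimum, however, is $(0,1)$. We will see that two coupled users are always misleading when $q_{11}\ne q_{22}$, and always traceable when $q_{11}=q_{22}$.

### 3.2 A Guarantee for the Homotopy Method

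Uniqueness of the minimizer for all nearby linear terms keeps other stationary points away from the optimal value.

**Lemma 1.** *Let $\delta=\operatorname{dist}(c,\mathcal T)>0$ and $\lambda>\mu_-$. If a stationary point $x$ of $F_\lambda$ on $\mathcal K$ satisfies*

$$\varepsilon:=F_\lambda(x)-\min_{\mathcal K}F_\lambda<\frac{\delta^2}{4(\lambda-\mu_-)},$$

*then $x$ is the minimizer.*

*Proof.* Choose $\beta>\lambda-\mu_-$ with $4\beta\varepsilon<\delta^2$. The function $G(z)=F_\lambda(z)+\beta\|z-x\|^2$ is strictly convex on $\mathcal K$ and stationary at $x$, so $x$ is its only minimizer. Let $t$ maximize

$$\Phi(t)=\min_{z\in\mathcal K}\{F_\lambda(z)+t^\top(z-x)\}-\frac{\|t\|^2}{4\beta}.$$

We have $\min F_\lambda=\Phi(0)\le\Phi(t)\le F_\lambda(x)-\|t\|^2/(4\beta)$, which gives $\|t\|<\delta$. The inner problem therefore has a unique solution $y$. By Danskin's theorem, $\Phi$ is differentiable at $t$, and $t=2\beta(y-x)$. For $z\in\mathcal K$,

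$$G(z)-G(y)=\big[F_\lambda(z)-F_\lambda(y)+t^\top(z-y)\big]+\beta\|z-y\|^2\ge0 .$$

Hence $y=x$ and $t=0$, so $x$ minimizes $F_\lambda$. ∎

**Theorem 1.** *Let $\delta=\operatorname{dist}(c,\mathcal T)>0$. If the mesh $\eta$ of a schedule satisfies*

$$\eta<\frac{\delta^2}{4C(\lambda_N-\mu_-)},$$

*then, in every run, $x^k$ minimizes $F_{\lambda_k}$ for all $k$. In particular, $x^N$ solves the CM problem.*

*Proof.* For $\lambda_k\le\mu_-$, the claim follows from convexity. For later stages, use induction. Since $\min F_\lambda$ is non-decreasing in $\lambda$,

$$F_{\lambda_k}(x^k)\le F_{\lambda_{k-1}}(x^{k-1})+\eta C\le\min F_{\lambda_k}+\eta C .$$

Lemma 1 applies. ∎

For a traceable Hessian, Theorem 1 covers an open dense set of $c$. A traceable Hessian is therefore never misleading.

### 3.3 A Certificate of Failure

A *decoy* for $(Q,c)$ is a continuous map $\xi:[\lambda_*,\lambda^*]\to\mathcal K$, with $\lambda^*\le\mu_+$, that has three properties.

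1. The point $\xi(\lambda_*)$ is the unique minimizer of $F_{\lambda_*}$.
2. For some fixed $\rho>0$, each $\xi(\lambda)$ is the unique minimizer of $F_\lambda$ on $\mathcal K_\lambda=\{x\in\mathcal K:\|x-\xi(\lambda)\|\le\rho\}$.
3. The point $\xi(\lambda^*)$ lies in $\mathcal V$ and is not optimal for the CM problem.

**Lemma 2.** *If $(Q,c)$ has a decoy, then $Q$ is misleading.*

*Proof.* By (F1), we can extend $\xi$ as a constant up to $\mu_++1$. By convexity, we may assume $\lambda_*\ge\mu_-$. Fix a small $\rho'<\rho/2$.

By compactness, for all linear terms near $c$ and all $\lambda\in[\lambda_*,\mu_++1]$, the minimizers on $\mathcal K_\lambda$ lie within $\rho'$ of $\xi(\lambda)$. They are thus local minimizers on $\mathcal K$. For $\lambda$ near $\lambda_*$, the minimizers on $\mathcal K$ likewise lie within $\rho'$ of $\xi(\lambda_*)$.

Let $x^k$ minimize $F_{\lambda_k}$ on $\mathcal K$ if $\lambda_k\le\lambda_*$, and on $\mathcal K_{\lambda_k}$ otherwise. In the second case $x^{k-1}\in\mathcal K_{\lambda_k}$ when the mesh is small, so this is a run. It ends within $\rho'$ of $\xi(\lambda^*)$. Its end is non-optimal when $\rho'$ and the change in $c$ are small. ∎

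### 3.4 Which CM Sets Work for Every Hessian?

**Theorem 2.** *Suppose that $Q$ is traceable on $\mathcal V$, and that the eigenvalue $\mu_-$ of the form $u^\top Qu$ on $\mathcal L$ is simple, with unit eigenvector $u$. Then $\mathcal V$ is invariant under the reflection $I-2uu^\top$.*

*Proof.* Assume $\mathcal L=\mathbb R^n$, and shift $Q$ by a multiple of $I$ so that $Qu=0$. Write $x=y+tu$ with $y\perp u$. Over the interior of its projection onto $u^\perp$, the set $\mathcal K$ is given by $t_-(y)\le t\le t_+(y)$, where $t_-<t_+$ are continuous. If $t_++t_-$ vanishes identically, then $\mathcal K$ is symmetric, and so is its set of extreme points $\mathcal V$.

Otherwise, after possibly replacing $u$ by $-u$, we have $t_++t_-\ge\sigma>0$ on a closed ball $D$ in that interior. Take $c=-2Qy'+\varepsilon u$, where $y'\perp u$ is near the center of $D$ and $0<\varepsilon<\lambda'\sigma$. These $c$ form an open set. Up to a constant,

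$$F_\lambda=(y-y')^\top Q(y-y')-\lambda\|y\|^2+\varepsilon t-\lambda t^2 .$$

If $\lambda'$ is small, all minimizers for $0\le\lambda\le\lambda'$ have $y\in D$ and $t=t_\pm(y)$. The value at $t_+$ minus the value at $t_-$ is

$$(t_+-t_-)\,\big(\varepsilon-\lambda(t_++t_-)\big).$$

The minimizers thus lie on the lower boundary at $\lambda=0$ and on the upper boundary at $\lambda=\lambda'$. By (F3), all these $c$ belong to $\mathcal T$, a contradiction. ∎

**Theorem 3.** *Let $\mathcal V$ be any CM set.*

*(a) If $\mathcal V$ is a sphere, every Hessian is traceable.*

*(b) Otherwise, the traceable Hessians are nowhere dense. Moreover, some quadratic objective has a decoy that starts in the convex range.*

The proof is given in Appendix A. Part (b) covers, for example, the semi-orthogonal matrices with at least two columns.

## 4 Tracing on Specific CM Sets

The first subsection states the classification. The second shows sufficiency, the third gives an obstruction, and the fourth uses it to show necessity.

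### 4.1 The Classification

We say that $d_{ij}=d_{ji}$ satisfies the *ultrametric inequality* if $d_{jk}\le\max\{d_{ij},d_{ik}\}$ for all distinct $i,j,k$. In the complex cases below, $f(x)=x^{\mathsf H}Qx+\Re(c^{\mathsf H}x)$ with $Q$ Hermitian, as in complex least squares.

**Theorem 4.** *In each case, $Q$ is traceable if and only if the stated condition holds. In Cases 1–4, every other Hessian is misleading.*

1. ***Binary vectors** $\{-1,1\}^n$. We have $q_{ii}=q_{jj}$ whenever $q_{ij}\ne0$. Also, after changing the signs of some variables, the off-diagonal entries are non-negative and*
$$q_{jk}\ge\min\{q_{ij},q_{ik}\}\quad\text{for all distinct } i,j,k .$$

2. ***Unit and selection vectors** $\{y\in\{0,1\}^n:\mathbf 1^\top y=\kappa\}$, $1\le\kappa\le n-1$. The numbers $d_{ij}=\frac12(q_{ii}+q_{jj})-q_{ij}$ satisfy the ultrametric inequality.*

3. ***MPSK vectors** $\Theta_m^n$, where $\Theta_m$ consists of $m$ equally spaced points of the unit circle, $m\ge3$ and $m\ne4$. The matrix $Q$ is diagonal.*

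4. ***Permutation, partial permutation and size-constrained assignment matrices***
$$\{X\in\{0,1\}^{n\times r}:X^\top\mathbf 1=\kappa,\ X\mathbf 1\le\mathbf 1\},$$
*where the $\kappa_j$ are positive integers with $\mathbf 1^\top\kappa\le n$, and either $r\ge3$, or $r=2$ and $\mathbf 1^\top\kappa<n$. The quotient $R$ is constant on $\mathcal L$.*

5. ***Complex unit-modulus vectors.** Every component of the coupling graph has at most two nodes.*

The omitted parameters give nothing new. The set $\Theta_4^n$ is a scaled binary set in $2n$ real variables. The remaining assignment sets are single points or scaled copies of selection sets.

### 4.2 How Sufficiency Is Shown

If $\mathcal V$ is finite and $R$ is constant, then $F_\lambda$ is strictly convex below $\mu_-$ and affine at $\mu_-$. By (F1), there is no tie unless the CM problem has one. This settles Case 4 and, by separability, Case 3. Case 5 is treated in Appendix C. Cases 1 and 2 rest on a hidden convexity that lasts through the whole non-convex range.

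**Reduction.** In both cases $F_\lambda$ has the form (1). In Case 1 we treat each component of the coupling graph separately. Adding a multiple of $I$ to $Q$ only shifts $\lambda$. In Case 2, the form $u^\top Qu$ on $\mathbf 1^\perp$ depends only on $d$, so two Hessians with the same $d$ differ by an affine function on $\mathcal K$. We may therefore assume in both cases that

$$q_{ii}=M,\qquad q_{ij}=M-d_{ij},\qquad 0<d_{ij}\le M,$$

where $d$ is an ultrametric. We show that there is no tie if $f$ is injective on $\{0,1\}^n$. This excludes only finitely many hyperplanes of $c$.

**A convex minorant.** For $0\le s\le M$, let $\mathcal P_s$ be the partition of the indices into the classes of the relation $d_{ij}\le s$, where $d_{ii}=0$. Then

$$y^\top Qy=\int_0^M\sum_{B\in\mathcal P_s}y(B)^2\,ds .$$

In particular, $F_\lambda$ is strictly convex for $\lambda\le0$.

Let $\psi$ be the function of period one that equals $t(1-t)$ on $[0,1]$. It is subadditive: for $a,b\in[0,1]$, the difference $\psi(a)+\psi(b)-\psi(a+b)$ equals $2ab$ or $2(1-a)(1-b)$. Also, $\phi(t)=t^2+\psi(t)$ is convex, since it interpolates $t^2$ linearly between integers. For $0\le\lambda\le M$, define the convex function

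$$H_\lambda(y)=c^\top y+\int_0^\lambda\sum_{B\in\mathcal P_s}\phi(y(B))\,ds+\int_\lambda^M\sum_{B\in\mathcal P_s}y(B)^2\,ds .$$

Subadditivity gives

$$F_\lambda(y)-H_\lambda(y)=\int_0^\lambda\Big[\sum_i\psi(y_i)-\sum_{B\in\mathcal P_s}\psi(y(B))\Big]ds\ \ge0. \tag{2}$$

Equality holds if each block of $\mathcal P_\lambda$ contains at most one fractional coordinate of $y$.

**The minorant is tight.** Let $y$ minimize $H_\lambda$ on $\mathcal K$, and let $a=\lfloor y\rfloor$. Suppose that two fractional coordinates $i,j$ have $d_{ij}\le\lambda$. Choose such a pair with $d_{ij}$ least.

For $s\ge d_{ij}$, a move along $e_i-e_j$ changes no block sum. For $s<d_{ij}$, the indices $i$ and $j$ are the only fractional coordinates of their respective blocks, so the two block sums are interior to linear pieces of $\phi$. Hence $H_\lambda$ is locally affine along $e_i-e_j$, with slope

$$f(a+e_i)-f(a+e_j)\ne0 .$$

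Both directions are feasible, which is a contradiction. Equality thus holds in (2) at every minimizer of $H_\lambda$. It follows that $F_\lambda$ and $H_\lambda$ have the same minimizers.

**Uniqueness.** Suppose that $\lambda<M$ and that two minimizers differ by $u\neq0$. Their midpoint is a minimizer, and $u$ is supported on its fractional coordinates. Thus $u(B)\ne0$ for some $B\in\mathcal P_\lambda$. Since $\mathcal P_s=\mathcal P_\lambda$ for $s$ slightly above $\lambda$, the function $H_\lambda$ is strictly convex along $u$. This is impossible.

At $\lambda=M$ there is one block, so a minimizer has at most one fractional coordinate. In Case 2 the sum constraint excludes it. In Case 1 the non-zero slope $f(a+e_i)-f(a)$ excludes it. The minimizers therefore form a convex set of binary points, which must be a single point. Fact (F1) covers $\lambda>M$. ∎

### 4.3 A Three-Point Obstruction

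Let $\mathcal V$ be finite, and let $\mathcal G$ be a face of $\mathcal K$, possibly $\mathcal K$ itself. The *value* of an edge $[a,b]$ is $R(b-a)$. An edge of $\mathcal G$ is *critical* if its value is the largest among the edges of $\mathcal G$.

**Lemma 3.** *Suppose that, for some linear term, the minimizers of $f$ among the vertices of $\mathcal G$ are exactly three points $a,b,z$, where*

- *$[a,b]$ is a critical edge;*
- *$[b,z]$ is not a critical edge;*
- *$[a,z]$ is either not a critical edge or is shorter than $[a,b]$.*

*Then $Q$ is misleading on $\mathcal V$.*

The proof is given in Appendix B. Its idea is that the edge $[a,b]$ holds the minimizer until it is too late to reach $z$.

On a triangular face, a linear term can always make the three vertices equally good. Lemma 3 then gives the following.

**Corollary 1.** *Suppose that $Q$ is not misleading. In every triangular face, either all three sides have the same value, or exactly two sides have the largest value and these two have equal length.*

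### 4.4 How Necessity Is Shown

Assume that $Q$ is not misleading. We derive the conditions of Cases 1–4.

**1. Binary vectors.** We use the variables $y$. An edge parallel to $e_i$ has value $q_{ii}$.

Suppose that $q_{12}\ne0$ and $q_{11}>q_{22}$. After a sign change, $q_{12}>0$. On the vertices of a square face we can arrange that $f=2q_{12}y_1y_2$ up to a constant. Lemma 3 applies with $a=00$, $b=10$ and $z=01$. Hence coupled variables have equal diagonal entries.

Next suppose that $q_{12}q_{13}\ne0$. Change signs so that $q_{12}=-\alpha<0$ and $q_{13}=-\beta<0$, and write $q_{23}=\gamma$. All edges of a cubic face in these three variables are critical. If $\gamma<\min\{\alpha,\beta\}$, choose $t$ with $\max\{0,-\gamma\}<t<\beta-\gamma$. Arrange that, on the vertices and up to a constant,

$$\tfrac12f=-\alpha y_1y_2-\beta y_1y_3+\gamma y_2y_3+(\alpha+\beta-\gamma-t)y_1+ty_3 .$$

This vanishes at $000$, $010$ and $111$. Its other values are all positive:

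| $y$ | $100$ | $110$ | $001$ | $011$ | $101$ |
|---|---|---|---|---|---|
| $f/2$ | $\alpha+\beta-\gamma-t$ | $\beta-\gamma-t$ | $t$ | $t+\gamma$ | $\alpha-\gamma$ |

Lemma 3 applies with $z=111$. We conclude that, for distinct indices,

$$q_{ij}q_{ik}\ne0\quad\Longrightarrow\quad \operatorname{sgn}(q_{ij}q_{ik})\,q_{jk}\ge\min\{|q_{ij}|,|q_{ik}|\}. \tag{3}$$

Each component of the coupling graph is therefore complete. Pick one node in each component, and change the signs of the others so that their couplings to it are positive. Then (3) gives the stated condition.

**2. Selection vectors.** Given $i,j,k$, fix the other coordinates so that $y_i+y_j+y_k$ must equal $1$, or must equal $2$. This is a triangular face whose sides have values $d_{ij},d_{ik},d_{jk}$. By Corollary 1, the largest value occurs at least twice. This is the ultrametric inequality.

**3. MPSK vectors.** Suppose that $q_{12}\ne0$. Some product of two polygon edges is then a square face with non-zero coupling. As in Case 1, we get $q_{11}=q_{22}$.

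Consider a prism face $\operatorname{conv}(\Theta_m)\times[v,v']$ in these two variables. All its edges are critical. On the vertices of its two bases, $f$ is affine in $x_1$, with linear parts $\ell$ and $\ell+g$. Here $g\ne0$ is fixed, while $\ell$ and the offset between the bases can be chosen freely.

Lemma 3 applies if $\ell$ is minimized exactly on an edge and $\ell+g$ has a unique minimizing vertex outside that edge. If $g$ or $-g$ has a unique minimizing vertex, swap the bases if necessary, choose an edge that avoids this vertex, and take $\ell$ small. Otherwise $m$ is even, so $m\ge6$, and $g$ is minimized on an edge. Choose an edge that is disjoint from it and not parallel to it, and again take $\ell$ small. Hence $q_{12}\neq0$ is impossible.

**4. Assignment matrices.** If $\mathbf 1^\top\kappa<n$, append the slack column $\mathbf 1-X\mathbf 1$, which is not counted in the norm. There are now $r'\ge3$ columns, and each row sums to one. Given three rows and three columns, we can fix the other rows so that each of these columns needs one more entry. The resulting face consists of the $3\times3$ doubly stochastic matrices.

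Its edge directions are of two kinds. A *swap* is $(e_i-e_j)(e_k-e_l)^\top$, and a *rotation* is the difference of two permutations related by a 3-cycle. Their squared lengths are $4$ and $6$, reduced by $2$ if they meet the slack column. The three tridiagonal permutation matrices span a triangular face. By permuting rows and columns, any two swaps that share exactly one row and one column are sides of such a triangle. The third side is a rotation. Each rotation occurs in this way for each choice of the shared column.

We claim that, in the block, all swaps have a common value $t$ and all rotations have value at most $t$.

- Without slack, the triangles have squared sides $(4,4,6)$. By Corollary 1, the two swaps have equal value, and the rotation has no larger value. These equalities link all nine swaps.
- With slack, the triangles $(2,2,4)$ likewise give the six short swaps a common value $t$, and bound the rotations by $t$. In a triangle $(2,4,4)$, the long swap and the rotation have equal value, which is at least $t$. Hence all values equal $t$.

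Let $\mathsf B$ be the bilinear form of $Q-tI$. Number the rows and columns of the block $1,2,3$, and set $u_{ik}=(e_i-e_3)(e_k-e_3)^\top$ for $i,k\le2$. We have $\mathsf B(u,u)=0$ on swaps. Applying this to $u_{ik}$, $u_{i1}-u_{i2}$ and $u_{1k}-u_{2k}$ shows that only $\mathsf B(u_{11},u_{22})$ and $\mathsf B(u_{12},u_{21})$ can be non-zero. The swap $u_{11}-u_{12}-u_{21}+u_{22}$ shows that their sum is zero. The rotations $u_{11}-u_{22}$ and $u_{12}-u_{21}$ show that both are non-negative. Thus $\mathsf B=0$ on the block.

Blocks that differ in one row or one column share a swap, so $t$ is the same for all blocks. The matrices $(e_i-e_n)(e_k-e_{r'})^\top$ span $\mathcal L$, and any two of them lie in a common block. Hence $R=t$ on $\mathcal L$. ∎

### 4.5 Further Remarks

In the positive cases, the homotopy can succeed where strong convex relaxations do not. Take $Q=\mathbf 1\mathbf 1^\top$ on $\{-1,1\}^n$, with $n\ge3$ odd. At $c=0$, the optimal value is $1$ and the semidefinite relaxation has value $0$. The Lasserre hierarchy needs about $n/2$ levels to close this gap [13]. The gaps persist for small $c$, yet $Q$ is traceable.

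For the densest $\kappa$-subgraph problem with node weights, $-Q$ is the adjacency matrix. Case 2 then says that the Hessian is traceable exactly when the graph is complete multipartite, counting the edgeless graph as such. For graph matching with node affinities, Case 4 says that it is traceable only when the problem is already a linear assignment problem.

## 5 Conclusion

We determined when the EXPP homotopy can be relied on to trace the optimum of a quadratic problem. It can for all Hessians only on spheres. On the discrete sets of Theorem 4 there is a dichotomy. Either every sufficiently fine run is exact for a generic linear term, or an open set of linear terms admits failing runs.

Three limitations remain. First, Definition 2 concerns the method with an unspecified inner solver. Our failing runs are globally optimal at first and then follow a local branch, and a particular solver might avoid some of these decoys. Second, for unit-modulus vectors we decide traceability, but we do not show that the other Hessians are misleading. Third, for semi-orthogonal matrices, with or without sign constraints, we have Theorems 2 and 3 but no full classification.

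## Appendix

### A. Proof of Theorem 3

Assume $\mathcal L=\mathbb R^n$.

**Part (a).** Let $u$ be an eigenvector for $\mu_-$, and let $c^\top u\ne0$. The convex function $F_{\mu_-}$ has constant non-zero slope along $u$. Its minimizers form a convex subset of the sphere, so there is only one. Fact (F1) covers larger $\lambda$, and strict convexity covers smaller $\lambda$. Thus $\mathcal T\subseteq u^\perp$.

**Part (b), nowhere density.** Here $n\ge2$. Suppose that the traceable Hessians are dense in some open set. Shrink this set so that the lowest eigenvalue is simple on it. The corresponding eigenvectors fill an open set $U$ of directions. The directions whose reflections preserve $\mathcal V$ form a closed set, so Theorem 2 shows that they include $U$.

Given $v\in\mathcal V$, reflect it along some $u\in U$ with $u^\top v\ne0$ to obtain $v'\in\mathcal V$. Any $w$ near $v$ with $\|w\|^2=C$ is the reflection of $v'$ along $w-v'$, and this direction lies in $U$. Hence $\mathcal V$ is open and closed in the sphere, a contradiction.

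**Part (b), the decoy.** Let $x_0$ be a boundary point of $\mathcal K$ closest to the origin. There is a unit vector $\nu$ and a real $h$ such that $x_0=h\nu$ and $\nu^\top x\le h$ on $\mathcal K$. Since $\mathcal V$ is not a sphere, $\omega=C-h^2>0$.

Pick $z\in\mathcal V$ with $D=h-\nu^\top z>0$. The point $x_0$ is a convex combination of points $b\in\mathcal V$ with $\nu^\top b=h$. Choose one for which $g=b-x_0$ satisfies $g^\top z\le0$, and note that $\|g\|^2=\omega$.

Use the affine coordinates $x=x_0+w+s(z-x_0)$, where $w\perp\nu$. Then $s\ge0$ on $\mathcal K$. For a small $\theta>0$, set

$$f=\|w\|^2-2\theta g^\top w+\alpha s,\qquad \alpha=\theta+2D\max\{-h,0\}.$$

We have $\mu_-=0$ and $\mu_+\ge1$. Expanding $\|x\|^2$ gives

$$F_\lambda=\lambda\omega+(1-\lambda)\|w\|^2-2\theta g^\top w+s\big(\alpha+2\lambda hD-2\lambda w^\top z-\lambda s\|z-x_0\|^2\big).$$

Let $\xi(\lambda)=x_0+\theta g/(1-\lambda)$ for $0\le\lambda\le1-\theta$. At $\xi(\lambda)$, the factor multiplying $s$ is at least $\theta$. It stays positive on a ball of fixed radius, so $\xi(\lambda)$ is the unique minimizer there. At $\lambda=0$ it is the unique global minimizer.

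The path ends at $b$. As $\theta\to0$, the difference $f(b)-f(z)$ tends to $\omega$ if $h\ge0$, and to $\omega+2hD=\|z-x_0\|^2$ if $h<0$. Both limits are positive, so $\xi$ is a decoy for small $\theta$. ∎

### B. Proof of Lemma 3

It suffices to construct a decoy on $\mathcal G$. Indeed, take an affine function that is non-negative on $\mathcal K$ and vanishes exactly on $\mathcal G$. On the polytope $\mathcal K$, it dominates a positive multiple of $\operatorname{dist}(\cdot,\mathcal G)$. After we add a large multiple of it to $f$, projecting onto $\mathcal G$ strictly decreases $F_\lambda$ at every point of $\mathcal K\setminus\mathcal G$, for all $\lambda$ in a given compact interval. This projection does not increase distances to points of $\mathcal G$, so a decoy on $\mathcal G$ becomes one on $\mathcal K$.

Let $\bar\lambda$ be the value of the critical edges, and let $m=(a+b)/2$. The form $Q-\bar\lambda I$ is non-positive on all edge directions of $\mathcal G$. If it is positive semidefinite on a face of $\mathcal G$, it must therefore vanish on that face.

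*Step 1: the minimizers of $F_{\bar\lambda}$.* If a minimizer lies in the relative interior of a face, then $F_{\bar\lambda}$ is constant on that face. The vertices of the face are then optimal, and its edges are critical. Hence the set of minimizers is $[a,b]\cup\{z\}$ or $[a,b]\cup[a,z]$. In both cases, its unique point of least norm is $m$.

*Step 2: the gradient exposes $[a,b]$.* Let $\xi\in[m,b]$, and let $\mathcal G'\supseteq[a,b]$ be the face on which $\nabla F_{\bar\lambda}(\xi)^\top x$ is minimized. Suppose that $\mathcal G'\ne[a,b]$.

If $\xi\ne b$, take a two-dimensional face of $\mathcal G'$ that contains $[a,b]$. Its feasible directions at $\xi$ form a half-plane, so $Q-\bar\lambda I$ is positive semidefinite on it. The whole face then minimizes $F_{\bar\lambda}$, contrary to Step 1.

If $\xi=b$, take another edge of $\mathcal G'$ at $b$. Along it, $F_{\bar\lambda}$ is concave, has zero initial slope and cannot decrease. It is therefore constant, again contrary to Step 1.

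By compactness, $\nabla F_{\bar\lambda}(\xi)^\top(v-\xi)\ge2\sigma>0$ for all $\xi\in[m,b]$ and all vertices $v\ne a,b$.

*Step 3: the decoy.* Three points of a sphere are affinely independent. Choose an affine $\ell$ with $\ell(a)=0$, $\ell(b)=-1$ and $\ell(z)=-2$, and replace $f$ by $f+\varepsilon\ell$. Define

$$\xi(\lambda)=m+\frac{\varepsilon\,(b-a)}{2(\bar\lambda-\lambda)\|b-a\|^2},\qquad \bar\lambda-\tau\le\lambda\le\bar\lambda-\frac{\varepsilon}{\|b-a\|^2}.$$

This point minimizes $F_\lambda$ on the line through $a$ and $b$. The path ends at $b$, which is now worse than $z$.

Let $x\in\mathcal G$ be a convex combination that puts total weight $s$ on vertices other than $a$ and $b$. Let $u=x-\xi(\lambda)$, and let $u_\parallel$ be its component along $b-a$. The remaining component has norm $O(s)$. For small $\tau$ and $\varepsilon$, Step 2 gives

$$F_\lambda(x)-F_\lambda(\xi(\lambda))\ge\sigma s+(\bar\lambda-\lambda)\|u_\parallel\|^2-As\|u\|,$$

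where the constant $A$ does not depend on $\tau$ or $\varepsilon$. The second decoy property follows with $\rho=\sigma/(2A)$.

It remains to check the first property. By Step 1 and (F2), we can fix $\tau$ so small that, for $\varepsilon=0$, all minimizers of $F_{\bar\lambda-\tau}$ lie within $\rho/2$ of $m$. For small $\varepsilon>0$, the minimizers then lie within $\rho$ of $\xi(\bar\lambda-\tau)$, and so they equal it. Lemma 2 completes the proof. ∎

### C. Proof of Theorem 4, Case 5

**Sufficiency.** The problem separates over components, and Theorem 3(a) covers single nodes. For a pair with $q_{12}\ne0$, we show that there is no tie when $\bar c_1q_{12}c_2\notin\mathbb R$.

Write $F_\lambda=\tilde x^{\mathsf H}A\tilde x$, where $\tilde x=(1,x_1,x_2)$ is indexed by $0,1,2$. Relax $\tilde x\tilde x^{\mathsf H}$ to $Z\succeq0$ with $Z_{00}=1$ and $Z_{11},Z_{22}\le1$. Slater's condition gives a dual matrix $S\succeq0$ that agrees with $A$ off the diagonal and satisfies $SZ=0$ for every optimal $Z$.

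The product $S_{01}S_{12}S_{20}=\bar c_1q_{12}c_2/4$ is not real, so $S$ has rank at least two. The optimal $Z$ is therefore unique and has rank one. Hence $F_\lambda$ has a unique minimizer.

**Necessity.** Suppose that $q_{13}q_{23}\ne0$, and first let $n=3$. Write $w=(x_1,x_2)$ and $g=(q_{13},q_{23})$, and let $Q'$ be the leading $2\times2$ block of $Q$. Take $\lambda=q_{33}-\nu$, with $\nu>0$ so small that

$$P=Q'-\lambda I-gg^{\mathsf H}/\nu$$

has a negative diagonal and $p_{12}\ne0$. Choose $a\in\mathbb C^2$, not parallel to $g$, with $a_1\bar a_2=p_{12}$. For any $s,t\in\mathbb C$, a suitable linear term gives, up to a constant,

$$F_\lambda=\nu\,\big|x_3+g^{\mathsf H}w/\nu-t\big|^2+|a^{\mathsf H}w-s|^2+\sum_{i=1}^2\big(|a_i|^2-p_{ii}\big)\big(1-|x_i|^2\big).$$

Every term is non-negative on $\mathcal K$. Take $s$ real and slightly less than $|a_1|+|a_2|$. The equation $a^{\mathsf H}w=s$ then has exactly two unit-modulus solutions $w'$ and $w''$, and they are close together. Since $a$ and $g$ are independent, $g^{\mathsf H}(w'-w'')\ne0$. With $t=g^{\mathsf H}w'/\nu$, there are exactly two minimizers. One has $x_3=0$ and the other has $0<|x_3|<1$, so their norms differ.

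Surround these two points by open balls with disjoint closures. By (F2), for a small $\tau$, all minimizers over $[\lambda-\tau,\lambda+\tau]$ lie in the balls. They lie in the first ball at the left end of the interval and in the second at the right end. By compactness, this persists for all nearby $c$. Fact (F3) shows that $\mathcal T$ contains an open set.

For $n>3$, make the same construction on the face $x_4=\dots=x_n=1$, and add $M\sum_{j>3}(1-\Re x_j)$ to $f$. As $M\to\infty$, the minimizers on $\mathcal K$ approach those on the face, so the argument applies for large $M$. ∎
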